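\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\lpr}{\underline{P}}
\newcommand{\rex}{\underline{R}}
\newcommand{\tail}{\underline{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title[Conservative updating without ignorance]
{Conservative updating without ignorance about the incompleteness mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The conservative updating rule of De Cooman and Zaffalon treats an incomplete
observation by minimising over its completions. It was derived from total
ignorance about the mechanism that makes observations incomplete, and its
extension by Zaffalon and Miranda keeps this hypothesis for the non-ignorable
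part of the mechanism. We show that ignorance is far from necessary. If the
previsions of $N$ arbitrary gambles on the mechanism are assessed, even
precisely, the rule still gives the exact posterior at all but $4N$
observations. It is enough that the assessments allow one mechanism under
which every compatible observation has positive probability, at most one half,
given the complete state. The bound depends neither on the prior nor on the
sizes of the spaces. It improves to the optimal value $N$ when these
probabilities are small, and the original theorem is the case $N=0$. We also
prove a bound, with a converse, for when the entire distribution of the
observations is known as well. For independent, identically distributed
attributes that go missing independently, we find the exact exponential growth
rates of $N$ at which the rule breaks down, and we describe what replaces it.
\end{abstract}
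\keywords{Incomplete observations, conservative updating, coherent lower
previsions, regular extension, missing data, partial identification.}
\maketitle

\section{Introduction}
Imagine that you run an expert system which makes a diagnosis from two hundred
clinical findings, and that records reach you with some findings left blank.
You do not know why, so you fill in the blanks in every possible way, and
report the smallest and the largest probability of disease that result. Hoping
for narrower intervals, you order an audit. The auditors can see the complete
records, and they give you the exact values of a million expectations of your
choice: how often each test is omitted, how often it is omitted when its
result is abnormal, and so on. How much narrower will your intervals become?

Almost always, not at all. Say that, unknown to you, the findings go missing
independently given the complete record, with probabilities between $0.1$ and
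$0.9$ that depend on that record in any way. We shall see that, with
probability above $0.999$, the interval for the next patient is then
\emph{exactly} what it was before the audit.

That updating depends on the \emph{incompleteness mechanism} was pointed out
by Shafer \cite{shafer}. Gr\"unwald and Halpern \cite{gh} showed how
restrictive it is to assume \emph{coarsening at random} (CAR), the condition
under which the mechanism can be ignored. De Cooman and Zaffalon \cite{dcz}
then proved that a vacuous model for the mechanism leads to minimisation over
completions, their \emph{conservative updating rule}. They recommended it only
for complete ignorance, and asked how intermediate states of knowledge could be
used to obtain stronger inferences. The closest later work that we know of is
the \emph{conservative inference rule} of Zaffalon and Miranda \cite{zm},
which splits the mechanism into a CAR part and an unknown part. The model for
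the unknown part is again vacuous. So neither result applies once we assess
even one missingness rate for that part.

Knowledge of this kind is studied in the literature on partial identification.
Horowitz and Manski \cite{hm} and Cross and Manski \cite{cm} bound conditional
distributions when marginals are known, and Tabri \cite{tabri} has recently
combined known marginals with incomplete records. These works find the bounds
implied by particular constraints. We ask what \emph{any} $N$ constraints can
achieve.

After setting up the model in Section~\ref{sec:model}, we prove our main result
in Section~\ref{sec:main}: $N$ assessments can change the conservative
posterior at no more than $4N$ observations, and in the typical case at no more
than $N$. In Section~\ref{sec:freq} we also grant exact knowledge of the
probability of every observation. The rule survives this too, for observations
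that are rare compared with their completions. Section~\ref{sec:missing}
applies these results to missing data, where they yield sharp exponential
thresholds. Section~\ref{sec:conclusions} concludes, and two technical lemmas
are proved in the appendix.

Our tools are classical. We use linear programming duality, a rank bound for
matrices with a large diagonal in the tradition of Fan and Hoffman
\cite{fh,alon}, and the idea of routing mass along paths with little congestion
\cite{js}. The counting is similar in spirit to Carath\'eodory's theorem, and
to the bounds on total sensitivity of Langberg and Schulman \cite{ls}. But a
direct dimension count would charge one constraint for each prior probability
and one for each known frequency, and these outnumber the observations. The
point of our proofs is that such constraints need not be counted at all.

\section{Basic notions and the updating model}
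\label{sec:model}

\subsection{Lower previsions}
All spaces are finite. A \emph{gamble} $g$ is a real function, with positive
and negative parts $g^+$ and $g^-$, and $I_B$ is the indicator of an event $B$.
A \emph{linear prevision} is an expectation operator. We write $p$ and $q$ for
the mass functions of linear previsions $P$ and $Q$, and also for their
marginals and conditionals. A \emph{coherent lower prevision} $\lpr$ is the
lower envelope of a non-empty closed convex set of linear previsions.

We need two constructions from Walley \cite[Theorem~6.7.2 and
Appendix~J]{walley}. The \emph{marginal extension} of a lower prevision $\lpr$
for a variable $Y$ and a conditional lower prevision $\lpr(\cdot\vert Y)$ is the
joint $\lpr(\lpr(\cdot\vert Y))$. If $B$ has positive upper probability under a
joint $\lpr$, the \emph{regular extension} $\rex(f\vert B)$ is the greatest
$\mu$ such that $\lpr(I_B[f-\mu])\geq0$.

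\subsection{Assessments about the mechanism}
As in \cite{dcz}, there is a class $C$ in $\C$, a state $X$ in $\X$ and an
observation $O$. A state $x$ can produce the observations in a non-empty set
$\Gamma(x)$. We put
\[
\Omega=\{(x,o)\colon o\in\Gamma(x)\},\qquad
\{o\}^*=\{x\colon o\in\Gamma(x)\},
\]
and call the elements of $\{o\}^*$ the \emph{completions} of $o$. Domain
knowledge consists of a coherent lower prevision $\lpr_0$ on $\X$ and coherent
lower previsions $\lpr_0(\cdot\vert x)$ on $\C$. We keep the irrelevance
assumption of \cite{dcz} throughout:
\begin{equation}
\lpr(f\vert x,o)=\lpr_0(f\vert x)
\quad\text{for all $(x,o)\in\Omega$ and all gambles $f$ on $\C$.}
\tag{MDI}\label{mdi}
\end{equation}

To this we add $N$ \emph{assessments}: arbitrary gambles $h_1,\dots,h_N$ on
$\Omega$, each with a closed interval, possibly a single point, for its
prevision. Conditional judgements are included, since giving $h$ the prevision
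$a$ conditional on $B$ amounts to giving $I_B[h-a]$ the prevision zero. If
$\lpr_0(\cdot\vert X)$ is precise, gambles that involve the class are included
too: replace $h(c,x,o)$ by $\sum_cp_0(c\vert x)h(c,x,o)$.

Let $\M$ be the set of linear previsions on $\Omega$ that satisfy the
assessments and whose $X$-marginal dominates $\lpr_0$. When we say that
\emph{the frequencies are known}, we mean that $\M$ is restricted further by
prescribing the $O$-marginal. This restriction is not counted in $N$.

We assume that $\M$ is non-empty. Pairs with probability zero throughout $\M$
are deleted from $\Omega$, together with any states and observations that no
longer occur. By convexity, $\M$ then contains some $P$ with $p(x,o)>0$ on all
of $\Omega$. We call any such $P$ a \emph{reference prevision}. It may be
thought of as the truth, but it plays no part in the updating.

\subsection{Exceptional observations}
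Combine the lower envelope of $\M$ with \eqref{mdi} by marginal extension. For
a gamble $f$ on $\C$, the resulting lower prevision of $I_{\{O=o\}}[f-\mu]$ is
$\min_{Q\in\M}\sum_xq(x,o)[\lpr_0(f\vert x)-\mu]$. Regular extension therefore
gives the posterior
\begin{equation}\label{eq:post}
\rex(f\vert o)=\inf\Bigl\{\sum_xq(x\vert o)\lpr_0(f\vert x)\colon
Q\in\M,\ q(o)>0\Bigr\}.
\end{equation}
For $N=0$ and unknown frequencies, the lower envelope of $\M$ is
$h\mapsto\lpr_0(\min_{o\in\Gamma(X)}h(X,o))$, so this is the posterior of
\cite[Section~4]{dcz}.

Call a mass function $\nu$ on $\{o\}^*$ \emph{attainable} if
$\nu=q(\cdot\vert o)$ for some $Q\in\M$ with $q(o)>0$. Call $o$
\emph{exceptional} if the point mass at one of its completions is not
attainable. If $o$ is not exceptional, Eq.~\eqref{eq:post} reduces to the
conservative updating rule
\begin{equation}
\rex(f\vert o)=\min_{x\in\{o\}^*}\lpr_0(f\vert x),
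\tag{CUR}\label{cur}
\end{equation}
for all gambles $f$ and all class models $\lpr_0(\cdot\vert X)$ at once. Our
task is to count the exceptional observations.

\section{Conservative updating with partial knowledge}
\label{sec:main}
In this section the frequencies are not known, except through the assessments.

\begin{theorem}[Conservative updating under $N$ assessments]\label{th:main}
Consider any prior, any $N$ assessments and any reference prevision $P$.
\begin{enumerate}
\item[(i)] Among the observations $o$ with $\max_xp(o\vert x)\leq1/2$, at most
$4N$ are exceptional.
\item[(ii)] Among those with $\max_xp(o\vert x)\leq1/(2N+2)$, at most $N$ are
exceptional.
\end{enumerate}
In each case \eqref{cur} holds at all the remaining ones, for every gamble $f$.
\end{theorem}

\begin{proof}
Let $V_0$ be the space of gambles on $\Omega$ that depend only on the state,
and let $V=V_0+\operatorname{span}\{h_1,\dots,h_N\}$. Every linear prevision
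that agrees with $P$ on $V$ belongs to $\M$. So for each exceptional $o$,
Lemma~\ref{lem:dual} in the appendix provides a completion $x_o$ and a gamble
$g_o\in V$ such that
\begin{equation}\label{eq:cert}
\begin{gathered}
g_o(x_o,o)\geq0,\qquad g_o(x,u)\geq0\ \text{ whenever $u\neq o$},\\
P(g_o^-)=1,\qquad P(|g_o|)\leq2,\qquad P(g_oI_{\{O\neq o\}})<1.
\end{gathered}
\end{equation}

Let $D$ be a set of exceptional observations as in (i). For each $x$, cut a
circle of length one into half-open arcs of lengths $p(o\vert x)$, labelled by
$o\in\Gamma(x)$, and place the arcs with labels in $D$ next to each other. Draw
$X$ from $p$, and then a uniform point on its circle. Let $O$ be the label of
this point and $O'$ the label of the opposite point. Both $(X,O)$ and $(X,O')$
have mass function $p$, and $O\in D$ implies $O'\neq O$.

For $u\in D$, consider the disjoint events $F_u=\{O=u,\ g_u(X,u)<0\}$ and the
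linear functionals
\[
\sigma_u(g)=\E\bigl[(g(X,O')-g(X,O))I_{F_u}\bigr].
\]
They vanish on $V_0$. By \eqref{eq:cert}, for all $o\in D$,
\[
\sigma_o(g_o)=\E[g_o(X,O')I_{F_o}]+P(g_o^-)\geq1,
\qquad
\sum_{u\in D}|\sigma_u(g_o)|\leq2P(|g_o|)\leq4.
\]
Lemma~\ref{lem:rank} now gives $|D|\leq\sum_o\sigma_o(g_o)\leq4N$, which is (i).

Suppose that (ii) fails, and let $D$ consist of $N+1$ exceptional observations
as in (ii). Their arcs together fill at most half of each circle, so $O\in D$
implies $O'\notin D$. Hence
\begin{align*}
\sum_{u\in D\setminus\{o\}}|\sigma_u(g_o)|
&\leq\E[g_o(X,O')I_{\{O'\notin D\}}]
+\E[g_o(X,O)I_{\{O\in D\setminus\{o\}\}}]\\
&=P(g_oI_{\{O\neq o\}})<1\leq\sigma_o(g_o).
\end{align*}
The matrix $(\sigma_u(g_o))_{o,u\in D}$ is strictly diagonally dominant, and so
has rank $N+1$. This contradicts Lemma~\ref{lem:rank}.
\end{proof}

To recover the theorem of De Cooman and Zaffalon, take $N=0$. They assume that
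all completions of $o$ have positive upper probability, so none is deleted. In
their missing data model every $\Gamma(x)$ has at least two elements, so a
reference prevision with $p(\cdot\vert x)$ uniform on $\Gamma(x)$ shows that no
observation is exceptional.

\subsection*{Some comments on the bound}
The number $N$ in (ii) cannot be lowered. Take any $N$ observations with at
least two completions each, choose a completion $x_o$ for each, and assess
\begin{equation}\label{eq:pin}
Q\bigl(I_{\{O=o\}}[I_{\{X=x_o\}}-p(x_o\vert o)]\bigr)=0.
\end{equation}
Then $q(x_o\vert o)=p(x_o\vert o)<1$ whenever $q(o)>0$, so all $N$ are
exceptional.

Some bound on $p(o\vert x)$ is also needed. Take $2L$ equally probable states,
arranged in $L$ pairs, and let the observation be either the state or its pair.
The single assessment that the state is revealed with probability $1/(4L)$
makes all $L$ pairs exceptional.

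\section{When the frequencies of the observations are known}
\label{sec:freq}
One might suspect that Theorem~\ref{th:main} relies on mechanisms under which
the actual observation is far less probable than it really is. Such mechanisms
would be refuted by a long enough sequence of incomplete records. We therefore
suppose now that the frequencies are known, so that $q(o)=p(o)$ for all
$Q\in\M$ and all $o$.

Fix a reference prevision $P$ and $\theta\in(0,1]$. Call two states $x$ and $y$
\emph{$\theta$-confusable} if
$\sum_u\min\{p(u\vert x),p(u\vert y)\}\geq\theta$. Call an observation $o$
\emph{$\theta$-rare} if
\begin{enumerate}
\item[(R1)] any two completions of $o$ are joined by a chain in $\{o\}^*$ whose
consecutive elements are $\theta$-confusable; and
\item[(R2)] $p(o)\leq\theta p(x)/3$ for all $x\in\{o\}^*$.
\end{enumerate}
Up to the factor $\theta/3$, condition (R2) is unavoidable. Indeed, with a
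precise prior,
\begin{equation}\label{eq:hm}
q(x\vert o)\leq p(x)/p(o)\quad\text{for all $Q\in\M$},
\end{equation}
which is the inequality behind the bounds in \cite{hm}. Finally, define the
\emph{weight} of $o$ by
\[
w(o)=\min_{x\in\{o\}^*}p(x\vert o).
\]
Up to a factor depending only on $\theta$, this turns out to be the fraction of
an assessment that it costs to make a $\theta$-rare observation exceptional.

\begin{theorem}\label{th:freq}
Assume that the frequencies are known.
\begin{enumerate}
\item[(i)] For any prior, any $N$ assessments and any reference prevision $P$,
the exceptional $\theta$-rare observations have total weight at most
$16N/\theta$.
\item[(ii)] Conversely, any set of observations with at least two completions
each, and with total weight at most $N/2$, can be made exceptional by $N$
assessments that $P$ satisfies.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V_0$ now be spanned by the gambles that depend only on the state and those
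that depend only on the observation, and let
$V=V_0+\operatorname{span}\{h_1,\dots,h_N\}$. Let $D$ be the set of exceptional
$\theta$-rare observations. For $o\in D$, Lemma~\ref{lem:dual} again gives
$x_o$ and $g_o\in V$ satisfying \eqref{eq:cert}. Let $y_o$ minimise
$g_o(\cdot,o)$ on $\{o\}^*$. Since $P(g_o^-)=1$, we have
$g_o(y_o,o)\leq-1/p(o)$, and in particular $y_o\neq x_o$.

Choose a chain $x_o=z_0,\dots,z_k=y_o$ as in (R1), without repetitions. By
(R2), $p(o\vert z)\leq p(o)/p(z)\leq\theta/3$ for $z\in\{o\}^*$. So the numbers
$\min\{p(u\vert z_{j-1}),p(u\vert z_j)\}$ with $u\neq o$ sum to at least
$2\theta/3$. Normalising them, we get a mass function $\omega_j$ on
$\Gamma(z_{j-1})\cap\Gamma(z_j)\setminus\{o\}$ with
\begin{equation}\label{eq:omega}
\omega_j(u)\leq\frac{3}{2\theta}\,p(u\vert z)
\quad\text{for $z\in\{z_{j-1},z_j\}$.}
\end{equation}
We move mass from $y_o$ to $x_o$ under the observation $o$, and return it along
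the chain under other observations:
\[
\sigma_o(g)=w(o)p(o)\Bigl[g(x_o,o)-g(y_o,o)
+\sum_{j=1}^k\sum_u\omega_j(u)\bigl(g(z_j,u)-g(z_{j-1},u)\bigr)\Bigr].
\]
If $g$ depends only on the observation, each difference is zero. If it depends
only on the state, the bracket telescopes to zero. So $\sigma_o$ vanishes on
$V_0$.

By \eqref{eq:omega}, (R2) and the fact that the $z_j$ are distinct,
\begin{align*}
\sum_{j=1}^k\sum_u\omega_j(u)g_o(z_{j-1},u)
&\leq\frac{3}{2\theta}\sum_{j=1}^k\sum_{u\neq o}
\frac{p(z_{j-1},u)}{p(z_{j-1})}\,g_o(z_{j-1},u)\\
&\leq\frac{P(g_oI_{\{O\neq o\}})}{2p(o)}\leq\frac{1}{2p(o)}.
\end{align*}
The terms $g_o(x_o,o)$ and $g_o(z_j,u)$ are non-negative, so
$\sigma_o(g_o)\geq w(o)/2$.

Next, $w(o)p(o)\leq p(z,o)$ for all $z\in\{o\}^*$, and each state occurs in at
most two links of the chain. Hence for any gamble $g$, by \eqref{eq:omega},
\[
|\sigma_o(g)|\leq\sum_{z\in\{o\}^*}p(z,o)
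\Bigl[|g(z,o)|+\frac3\theta P\bigl(|g|\bigm\vert z\bigr)\Bigr].
\]
Summing over $o$ gives $\sum_{o\in D}|\sigma_o(g)|\leq(1+3/\theta)P(|g|)$,
which is at most $8/\theta$ for each $g=g_u$. Lemma~\ref{lem:rank} yields
$\sum_{o\in D}w(o)/2\leq8N/\theta$, and this is (i).

For (ii), note that each weight is at most $1/2$. Put the observations into
groups one by one, closing a group when the next observation would bring its
weight to one or more. Each closed group has weight at least $1/2$, so there
are at most $N$ groups. Choose $x_o$ with $p(x_o\vert o)=w(o)$. For each group
$G$, let $h_G=\sum_{o\in G}I_{\{(x_o,o)\}}/p(o)$ and assess $Q(h_G)=P(h_G)$.
Then for all $o\in G$ and $Q\in\M$,
\begin{equation}\label{eq:group}
q(x_o\vert o)\leq Q(h_G)=\sum_{u\in G}w(u)<1,
\end{equation}
so $o$ is exceptional.
\end{proof}

\section{Missing data in classification}
\label{sec:missing}
Let the state be a vector $x=(a_1,\dots,a_n)$ of attribute values, and let
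$\Gamma(x)$ contain all vectors obtained by replacing some of them with a
blank. We write $m$ for the number of blanks in $o$.

\subsection*{Arbitrary priors}
We begin with two statements that allow dependent attributes and selective
mechanisms.

\begin{corollary}\label{cor:missing}
Suppose that under a reference prevision $P$, given $x$, the attributes go
missing independently with probabilities $\rho_k(x)\geq\rho>0$.
\begin{enumerate}
\item[(i)] Let the frequencies be unknown, and let $\rho_k(x)\leq1-\rho$. Under
any $N$ assessments, the $P$-probability of an observation at which \eqref{cur}
fails is at most $4N(1-\rho)^n$. It is at most $N(1-\rho)^n$ if
$(2N+2)(1-\rho)^n\leq1$.
\item[(ii)] Let the frequencies be known, and let $N=0$. Suppose that each
value of each attribute has probability at least $\lambda$ given all other
attributes, that $\rho_k(x)$ depends only on $a_k$, and that
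$\rho_k(x)\leq\bar\rho<\lambda$. If
$\max\{\bar\rho/\lambda,1-\rho\}^n\leq\rho/3$, then \eqref{cur} holds at every
observation.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), both $p(o\vert x)$ and $p(o)$ are at most $(1-\rho)^n$. If this is at
most $1/2$, apply Theorem~\ref{th:main}. Otherwise the claim is trivial for
$N\geq1$, and we have already dealt with $N=0$.

In (ii), two vectors that differ only in attribute $k$ are $\rho$-confusable,
as we see by summing over the observations in which $k$ is blank. This gives
(R1). For $x\in\{o\}^*$, the chain rule gives $p(x)\geq\lambda^mP(\{o\}^*)$,
while $p(o)\leq\bar\rho^m(1-\rho)^{n-m}P(\{o\}^*)$. Hence
$p(o)/p(x)\leq\rho/3$. Every observation is thus $\rho$-rare and has positive
weight, and Theorem~\ref{th:freq} applies.
\end{proof}

The claim in the Introduction follows from (i), since
$10^6\cdot0.9^{200}<0.001$.

At a non-exceptional observation, the algorithms for conservative
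classification with Bayesian networks \cite{dcz,az} remain exact without ever
reading the assessments. The conservative inference rule \cite{zm} extends in
the same way, for a precise positive prior on finite spaces. Include the
attributes that are subject to CAR in $C$, so that observing them amounts to
conditioning on an event $B\subseteq\C$. Applying \eqref{cur} to the gambles
$I_B[f-\mu]$ gives the posterior $\min_{x\in\{o\}^*}P_0(f\vert x,B)$. This is
that rule, now with $N$ assessments about the formerly unknown part of the
mechanism.

\subsection*{When the rule breaks down}
For the rest of this section, the prior on $\X$ is precise and makes the
attributes independent. Under $P$, each attribute goes missing with probability
$\rho\in(0,1)$, independently of everything else. The subject knows about this
mechanism only what $\M$ says. For $x\in\{o\}^*$ we have
\[
p(o\vert x)=\pi(o):=\rho^m(1-\rho)^{n-m},\qquad
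\frac{p(x)}{p(o)}=\frac{p(x\vert o)}{\pi(o)}.
\]
If the attributes share one mass function, with entropy $H>0$ and smallest
mass $\lambda>0$, we put
\[
b=-\rho\ln\rho-(1-\rho)\ln(1-\rho),\qquad
\eta=b+(1-\rho)H,\qquad
\ell=\rho\ln(1/\lambda).
\]

\begin{theorem}\label{th:threshold}
Let the attributes be identically distributed, and let
$N=\lfloor e^{\alpha n}\rfloor$ with $\alpha\geq0$. Let $\varepsilon_n$ be the
largest $P$-probability of the set of observations at which \eqref{cur} fails,
over all class models and all choices of $N$ assessments that $P$ satisfies.
\begin{enumerate}
\item[(i)] With unknown frequencies, $\varepsilon_n\to0$ if $\alpha<\eta$, and
$\varepsilon_n\to1$ if $\alpha>\eta$.
\item[(ii)] With known frequencies, let $\beta=\min\{b,\eta-\alpha\}$. Then
$\varepsilon_n\to0$ if $\beta>\ell$, and $\varepsilon_n\to1$ if $\beta<\ell$.
\end{enumerate}
Two classes suffice for the limits equal to one.
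\end{theorem}

\begin{proof}
By the law of large numbers, there are sets $G_n$ of observations with
$P(G_n)\to1$ on which, uniformly, $m=\rho n+o(n)$ and
$p(o)=e^{-\eta n+o(n)}$. Thus $|G_n|=e^{\eta n+o(n)}$, and on $G_n$ we have
$\pi(o)=e^{-bn+o(n)}$ and $w(o)=\lambda^m=e^{-\ell n+o(n)}$. Let $n$ be large.

With unknown frequencies, Theorem~\ref{th:main} leaves at most $4N$ exceptional
observations in $G_n$. Their total probability tends to zero if $\alpha<\eta$.
With known frequencies and $b>\ell$, all of $G_n$ is $\rho$-rare: (R1) holds as
in Corollary~\ref{cor:missing}, and (R2) reads $\pi(o)\leq\rho w(o)/3$.
Theorem~\ref{th:freq} then leaves at most $e^{(\alpha+\ell)n+o(n)}$ exceptional
observations in $G_n$. Their total probability tends to zero if
$\eta-\alpha>\ell$.

For the converses, take two classes, one of them $c$. Let $p_0(c\vert x)$ be
one-to-one in $x$ and such that $p(x)<p(y)$ implies
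$p_0(c\vert x)<p_0(c\vert y)$. Its unique minimiser $x_o$ on $\{o\}^*$
satisfies $p(x_o\vert o)=w(o)$. By \eqref{eq:post}, the rule fails at $o$ for
$f=I_{\{c\}}$ as soon as $q(x_o\vert o)$ is bounded away from one on $\M$. We
arrange this on all of $G_n$. If $\alpha>\eta$, then $|G_n|\leq N$ and we use
\eqref{eq:pin}. With known frequencies and $b<\ell$, we use \eqref{eq:hm},
since $w(o)/\pi(o)<1$. With known frequencies and $\eta-\alpha<\ell$, the
weight of $G_n$ is at most $N/2$ and we use \eqref{eq:group}.
\end{proof}

For fair binary attributes and $\rho=0.1$, the critical numbers of assessments
are about $2^{1.37n}$ and $2^{1.27n}$, respectively. Both are far larger than
the number $2^n$ of complete records.

\subsection*{What replaces the rule}
For $t\in(0,1]$, call a mass function $\nu$ on $\{o\}^*$ \emph{$t$-bounded} if
$\nu\leq p(\cdot\vert o)/t$, and define
\[
\tail_t(f\vert o)=\min\Bigl\{\sum_x\nu(x)\lpr_0(f\vert x)\colon
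\text{$\nu$ is $t$-bounded}\Bigr\}.
\]
This is the familiar lower tail mean, or conditional value-at-risk
\cite{hm,ru}. It is non-decreasing in $t$, and runs from conservative updating
for $t\leq w(o)$ to naive updating for $t=1$.

\begin{theorem}\label{th:tail}
Assume that the frequencies are known, and let $0<t\leq1/2$.
\begin{enumerate}
\item[(i)] Under any $N$ assessments that $P$ satisfies,
$\rex(\cdot\vert o)\leq\tail_t(\cdot\vert o)$ at all but at most
$24nN/(\rho t)$ of the observations with $\pi(o)\leq\rho t/(16n)$.
\item[(ii)] We always have
$\rex(\cdot\vert o)\geq\tail_{\pi(o)}(\cdot\vert o)$. Moreover, given $f$ and
at most $N\lfloor1/t\rfloor$ observations, there are $N$ assessments that $P$
satisfies and under which $\rex(f\vert o)\geq\tail_t(f\vert o)$ at each of
these observations.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $V_0$ and $V$ as in the proof of Theorem~\ref{th:freq}. Let $D$ be the set
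of observations with $\pi(o)\leq\rho t/(16n)$ at which some $t$-bounded mass
function $\nu_o$ is not attainable. By \eqref{eq:post}, it suffices for (i) to
bound $|D|$.

For $o\in D$, take $g_o$ from the first part of Lemma~\ref{lem:dual}, and put
$\gamma=P(g_o\vert o)$. Since $P(g_o)\leq0$, we have
$0\leq P(g_oI_{\{O\neq o\}})\leq-p(o)\gamma$. The lemma also shows that
$\nu_o(g_o(\cdot,o))-\gamma$ is positive and at least $|\gamma|$. Rescale $g_o$
so that
\begin{equation}\label{eq:norm}
p(o)\max\{|\nu(g_o(\cdot,o))-\gamma|\colon\text{$\nu$ is $t$-bounded}\}=1.
\end{equation}
Then $P(g_oI_{\{O\neq o\}})\leq p(o)|\gamma|\leq1$. Let
$A=\{x\in\{o\}^*\colon g_o(x,o)>\gamma\}$. The mass function
$\nu=[1+I_A-P(A\vert o)]\,p(\cdot\vert o)$ is $t$-bounded because $t\leq1/2$,
and it satisfies
$\nu(g_o(\cdot,o))-\gamma=\frac12P\bigl(|g_o-\gamma|\bigm\vert o\bigr)$. So
\eqref{eq:norm} gives
\[
P(|g_o|)\leq p(o)P\bigl(|g_o-\gamma|\bigm\vert o\bigr)
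+p(o)|\gamma|+P(g_oI_{\{O\neq o\}})\leq4.
\]

Draw $U$ from a maximiser in \eqref{eq:norm}, and $U'$ independently from
$p(\cdot\vert o)$. Let $Z_j$ take its first $j$ attributes from $U'$ and the
others from $U$, so that $Z_0=U$ and $Z_n=U'$. As $p(\cdot\vert o)$ is a
product, each $Z_j$ has a $t$-bounded mass function. Obtain $O_j$ from $Z_j$ by
blanking attribute $j$, and every other attribute independently with
probability $\rho$. The same blanks turn $Z_{j-1}$ into $O_j$. So both
$(Z_{j-1},O_j)$ and $(Z_j,O_j)$ have mass at most
$p(z\vert o)p(u\vert z)/(\rho t)$ at any pair $(z,u)$. Define
\[
\sigma_o'(g)=p(o)\E[g(U,o)-g(U',o)],\qquad
\sigma_o''(g)=p(o)\sum_{j=1}^n\E[g(Z_j,O_j)-g(Z_{j-1},O_j)].
\]
Their sum vanishes on $V_0$, and
\begin{equation}\label{eq:two}
|\sigma_o'(g)|\leq\frac1tP(|g|I_{\{O=o\}}),\qquad
|\sigma_o''(g)|\leq\frac{2n}{\rho t}\sum_zp(z,o)P\bigl(|g|\bigm\vert z\bigr).
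\end{equation}
Now $|\sigma_o'(g_o)|=1$ by \eqref{eq:norm}. Since $p(z,o)\leq\pi(o)p(z)$, we
also have $|\sigma_o''(g_o)|\leq8n\pi(o)/(\rho t)\leq1/2$. So one of the
functionals $\sigma_o=\pm(\sigma_o'+\sigma_o'')$ satisfies
$\sigma_o(g_o)\geq1/2$. Summing \eqref{eq:two} over $o$ gives, for each
$u\in D$,
\[
\sum_{o\in D}|\sigma_o(g_u)|
\leq\Bigl(\frac1t+\frac{2n}{\rho t}\Bigr)P(|g_u|)\leq\frac{12n}{\rho t},
\]
and (i) follows from Lemma~\ref{lem:rank}.

The first claim in (ii) follows from \eqref{eq:hm}. For the second, write
$\phi=\lpr_0(f\vert X)$. Choose $v_o$ with
$P(\phi<v_o\vert o)\leq t\leq P(\phi\leq v_o\vert o)$, and let
$s_o=P((v_o-\phi)^+\vert o)$. Some $t$-bounded mass function equals
$p(\cdot\vert o)/t$ where $\phi<v_o$ and vanishes where $\phi>v_o$. Hence
$\tail_t(f\vert o)\leq v_o-s_o/t$. If $s_o=0$, then $\phi\geq v_o$ on $\{o\}^*$
and there is nothing to prove. Split the other given observations into at most
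$N$ groups $G$ of size at most $1/t$, and assess
\[
Q\Bigl(\sum_{o\in G}\frac{I_{\{O=o\}}(v_o-\phi)^+}{p(o)s_o}\Bigr)\leq\frac1t.
\]
For $Q=P$ the left-hand side is $|G|$, so $P$ satisfies these assessments. For
any $Q\in\M$ they imply $Q((v_o-\phi)^+\vert o)\leq s_o/t$, and therefore
$Q(\phi\vert o)\geq v_o-s_o/t$.
\end{proof}

In the setting of Theorem~\ref{th:threshold}(ii), let $0<\delta<\beta$, and
apply Theorem~\ref{th:tail} on the sets $G_n$. With probability tending to one,
any given assessments leave the posterior at most $\tail_t$ for
$t=e^{-(\beta-\delta)n}$. For any given $f$, suitable assessments make it at
least $\tail_t(f\vert o)$ for $t=e^{-(\beta+\delta)n}$. So the most that can be
achieved is a tail mean at a level with exponent $\beta$.

\section{Conclusions}
\label{sec:conclusions}
The conservative updating rule does not depend on ignorance about the
incompleteness mechanism. With many attributes that may go missing, it remains
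the exact posterior at nearly all observations under exponentially many
assessments, and often under full knowledge of the frequencies as well. This
gives a quantitative answer to the question about intermediate knowledge raised
in \cite{dcz}. Stronger inferences at typical observations need either an
enormous number of assessments, or structural judgements such as CAR or the
exclusion of certain completions.

Several questions remain. Our theorems count the exceptional observations, but
give no efficient way to recognise them. Like the original rule, they concern
one observation at a time: the mechanism that attains a bound may vary with the
observation. We have also not determined the best constants in
Theorems~\ref{th:main}(i) and~\ref{th:freq}, or the analogue of
Theorem~\ref{th:tail} for dependent attributes.

\appendix
\section{Two lemmas on duality and rank}

\begin{lemma}\label{lem:dual}
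Let $P$ be a reference prevision. Let $V$ be a linear space of gambles on
$\Omega$ that contains the constants, and such that every linear prevision
agreeing with $P$ on $V$ belongs to $\M$. If a mass function $\nu$ on $\{o\}^*$
is not attainable, then some $g\in V$ is non-negative on $\{O\neq o\}$ and
satisfies
\[
P(g)\leq0\leq\nu(g(\cdot,o)):=\sum_x\nu(x)g(x,o),
\]
with at least one of these two inequalities strict. If $\nu$ is the point mass
at $x_o$, then a positive multiple $g_o$ of $g$ satisfies \eqref{eq:cert}.
\end{lemma}

\begin{proof}
Consider the linear programme that maximises $s\geq0$ over all non-negative
functions $q$ on $\Omega$ with $q(\cdot,o)=s\nu$ and
$\sum_\Omega qg=P(g)$ for all $g\in V$. Any feasible $q$ is the mass function
of an element of $\M$, so it must have $s=0$. If the programme is infeasible,
Farkas' lemma gives $g\in V$, non-negative on $\{O\neq o\}$, with
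$\nu(g(\cdot,o))\geq0$ and $P(g)<0$. If it is feasible, its value is zero, and
duality gives $g\in V$, non-negative on $\{O\neq o\}$, with
$\nu(g(\cdot,o))\geq1$ and $P(g)=0$.

For the point mass at $x_o$ we get $g(x_o,o)\geq0$ and
$P(g)<p(x_o,o)g(x_o,o)$. So $g$ takes a negative value, and we can rescale it
to make $P(g^-)=1$. Then $P(|g|)=2+P(g)\leq2$, and
\[
P(gI_{\{O\neq o\}})\leq P(g^+)-p(x_o,o)g(x_o,o)
=1+P(g)-p(x_o,o)g(x_o,o)<1.\qedhere
\]
\end{proof}

The second lemma is a standard comparison of trace and rank; compare
\cite{fh,alon}.

\begin{lemma}\label{lem:rank}
Let $V=V_0+\operatorname{span}\{h_1,\dots,h_N\}$. For each $o$ in a finite set
$D$, let $g_o\in V$, and let $\sigma_o$ be a linear functional that vanishes on
$V_0$. Then the matrix $(\sigma_u(g_o))_{o,u\in D}$ has rank at most $N$. If
$\sum_u|\sigma_u(g_o)|\leq L$ for all $o\in D$, then
$\sum_o\sigma_o(g_o)\leq LN$.
\end{lemma}

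\begin{proof}
Each row is a linear combination of the $N$ vectors $(\sigma_u(h_j))_{u\in D}$.
So the rank is at most $N$, and at most $N$ eigenvalues, counted with algebraic
multiplicity, are non-zero. Each has modulus at most the largest absolute row
sum, and their sum is the trace.
\end{proof}

\end{document}
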